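# A Short Proof of Linear Convergence for Federated Domain-Aware Representation Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FedDAR, due to Zhong, He, Ren, Li and Li, learns a shared encoder and one prediction head per domain from clients whose data mix several domains. Its main theorem says that, for linear models and a suitable step size, the encoder converges at a linear rate. We prove this theorem from a textbook covariance bound in dimension $2k$, where $k$ is the representation dimension, and one variance computation. The proof keeps the original rate, success probability, sub-Gaussian design and range of initializations, and it improves the dependence on the condition number from $\kappa^4$ to $\kappa^2$. The formal version of the original theorem also specifies a range of step sizes. We recover the whole range when the domains are balanced. For strongly imbalanced domains we show that this part of the claim is false, and we give a corrected range that is sharp up to constants in a rank-one family.

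## 1 Introduction

In domain-mixed federated learning, each client holds data from several known domains, and the best predictor depends on the domain. FedDAR [1] alternates between fitting the domain heads and taking a gradient step on a common encoder. For linear regression, Zhong et al. state that the encoder converges linearly. Their statement appears informally as Theorem 4.1 and formally as Theorem A.4. All references to [1] are to its September 2022 version.

Their proof has seven lemmas. It solves for the heads explicitly, controls the resulting errors with $\varepsilon$-net arguments, and imports the final contraction from the analysis of FedRep [2]. The simplest proof we know for an iteration of this kind is Vaswani's [3]. It still bounds a Gram matrix, a cross term and the full gradient by three separate net arguments, and it applies only close to the solution.

**Our Contributions.** We split the update along the span of the current and true encoders, which has dimension at most $2k$. Inside this span, one covariance bound controls every error. Outside it, the update is centered noise that enters the squared distance only through its square, so its variance is enough. This gives a proof in three short lemmas, with no matrix inversion and no net argument beyond the textbook covariance bound.

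We obtain Theorem 4.1 of [1] for all domain mixtures, and Theorem A.4 as stated for balanced mixtures. Theorem A.4 cannot be proved as printed for all mixtures: we give an instance that satisfies its hypotheses and in which the first step increases the error. For general mixtures we prove its conclusion, with the same sample size, under an additional upper bound on the step size.

## 2 Related work

**Linear Representation Learning.** Alternating minimization and descent was analyzed by Collins et al. [2] and by Nayer and Vaswani [4]. The closest work to ours is the simplified analysis [3]. It assumes Gaussian inputs, equal sample sizes and an initial distance of at most $0.02/(\sqrt k\kappa^2)$, so it does not imply the theorem of [1]. Within that setting, its total sample size per round is linear in $k$, which is better than both [1] and this paper. Other algorithms for the model include full alternating minimization [5], whitened gradient steps [6] and joint gradient descent [7]. From [2, 3] we take the identity that produces the contraction: projecting away the true subspace turns the expected update into multiplication by $I-\eta S$, where $S$ is the second moment matrix of the heads.

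**Analysis of Noisy Iterations.** The other ingredients also have precedents. Bounding a least-squares error directly from the normal equations is familiar in compressed sensing, for example in Foucart [8]. Hardt and Price [9] treat noise along the target subspace separately from the total noise in the power method. Tang [10] proves exponential convergence of Krasulina's method from a variance that is proportional to the current error and is multiplied by the squared step size. Our contribution is to combine these ideas on the joint span of the two encoders.

## 3 Problem: Linear Domain-mixed Federated Learning

**Notations.** We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For $B,B^*\in\mathbb R^{d\times k}$ with orthonormal columns, the principal angle distance is
$$\operatorname{dist}(B,B^*)=\|(I-BB^\top)B^*\|=\|(I-B^*B^{*\top})B\|=\sqrt{1-\sigma_{\min}^2(B^{*\top}B)}. \tag{1}$$

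**Problem Formulation.** There are $n$ clients and $M$ domains. A sample at client $i$ belongs to domain $m$ with probability $\pi_{i,m}$, and its label is then $y=x^\top B^*w_m^*$. Each round uses two fresh batches of $L$ samples per client, one for the heads and one for the encoder. Appendix A gives the assumptions and the updates.

Let $W^*\in\mathbb R^{M\times k}$ have rows $w_m^{*\top}$. Let $\sigma_+$ and $\sigma_-$ be the first and $k$-th singular values of $W^*/\sqrt M$. For the iterates $B^t$, put
$$\kappa=\frac{\sigma_+}{\sigma_-},\qquad \delta_t=\operatorname{dist}(B^t,B^*),\qquad E_0=1-\delta_0^2 .$$
The mixture enters through
$$p_m=\sum_{i=1}^n\pi_{i,m},\qquad p_{\min}=\min_m p_m>0,\qquad \rho=\frac{M^2}{n\sum_m 1/p_m}\in(0,1].$$
The *balance* $\rho$ is the harmonic mean of the $p_m$ divided by their arithmetic mean. It equals $1$ when all domains have the same total mass, however different the individual clients are.

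### 3.1 Comparison with the Prior Guarantee

Theorem A.4 of [1] assumes
$$L\ge\tilde\Omega\left(\frac{\kappa^4}{E_0^2}\max\left\{\frac{dk^2}{n},\ \frac{k^2}{p_{\min}}\right\}\right). \tag{2}$$
It asserts that for every $T$ and every step size $\eta\le 1/(4\sigma_+^2)$,
$$\mathbb P\Big(\delta_T\le(1-\eta E_0\sigma_-^2/2)^{T/2}\,\delta_0\Big)\ge 1-Te^{-80}. \tag{3}$$
Theorem 4.1 of [1] asserts linear convergence for some suitable step size.

The balance does not appear in (2). The reason is that Lemma A.9 of [1] applies Bernstein's inequality as though each sample had weight $1/(nL)$. In the algorithm, a sample from a domain with $N_m$ samples has weight $1/(MN_m)$. The effective sample size is therefore of order $\rho nL$.

## 4 Proposed Analysis

### 4.1 Proof Overview

Let $V$ be the span of the columns of $B^t$ and $B^*$. It is fixed before the round's samples are drawn. It contains every residual $B^tw_m-B^*w_m^*$, whatever the heads $w_m$ turn out to be. We use the empirical covariances only on $V$, where they are close to the identity, and argue in three steps.

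1. The normal equations bound the residuals (Lemma 4).
2. The part of the gradient in $V^\perp$ is a sum of independent centered terms, with variance proportional to $\delta_t^2$ (Lemma 5).
3. The part of the update in $V$ contracts the distance, and Pythagoras' theorem combines the two parts (Lemma 6).

### 4.2 Theoretical Result

**Theorem 1 (Convergence of FedDAR, informal).** *Under (2), the bound (3) holds for every initialization with $E_0>0$ and every*
$$0<\eta\le\min\left\{\frac1{4\sigma_+^2},\ \frac{\rho\kappa^2}{E_0}\right\}.$$
*The second restriction can be dropped when $\rho$ is at least a constant multiple of $E_0/\kappa^2$. It cannot be dropped in general.*

Appendix A contains the formal statement and its proof. Appendix B contains the counterexample.

**Remark.** Rare domains do not prevent linear convergence at the sample size (2), in agreement with [1]. They can, however, force a smaller step size and hence more rounds.

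## 5 Conclusions

Linear convergence of FedDAR follows from covariance concentration in dimension $2k$ and a second moment bound. The same argument shows how domain imbalance limits the step size.

The analysis has three limitations: i) like [1], it assumes noiseless labels and fresh batches; ii) it retains the factor $dk^2$; iii) sharpness of the step-size condition is shown only for $k=1$. We do not reprove the separate guarantee for spectral initialization in [1]. The convergence theorem does not use it, because it holds for every $E_0>0$.

## A Linear Convergence of FedDAR

### A.1 Setup

The assumptions are those of [1]. The domains of the samples are drawn independently.

**Assumption 1 (Design).** Given the domains, the inputs are independent and centered, have covariance $I_d$, and satisfy $\mathbb E e^{z^\top x}\le e^{\|z\|^2/2}$ for all $z$.

**Assumption 2 (Diversity).** $\sigma_->0$.

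**Assumption 3 (Normalization).** $B^{*\top}B^*=I_k$, and $\sqrt k/2\le\|w_m^*\|\le\sqrt k$ for all $m$.

Put $\mu=\sigma_-\sqrt{E_0}$. The quantity $\|W^*\|_F^2/(kM)$ lies in both $[\sigma_-^2,\sigma_+^2]$ and $[1/4,1]$. Hence
$$\mu\le 1,\qquad \sigma_+\ge \tfrac12,\qquad \mu^{-2}\le 4\kappa^2/E_0. \tag{4}$$

We use three standard facts.

**(F1) Counts.** If $N$ is a sum of independent Bernoulli variables with mean $\bar N$, Chernoff's bounds give $\mathbb P(N\notin[\bar N/2,2\bar N])\le 2e^{-\bar N/8}$.

**(F2) Covariances** [11, Theorem 4.6.1 and (4.22)]. There is an absolute constant $C_0$ with the following property. Let $X=\frac1N\sum_jx_jx_j^\top$ for $N$ inputs as in Assumption 1, and let $\Pi$ be a fixed orthogonal projection of rank at most $\ell$. If $0<\gamma\le1$, $u>0$ and $N\ge C_0(\ell+u)/\gamma^2$, then $\|\Pi(X-I)\Pi\|\le\gamma$ with probability at least $1-2e^{-u}$.

**(F3) Moments.** For a unit vector $z$ and an integer $r\ge2$, integrating the tail bound $\mathbb P(|z^\top x|>\lambda)\le2e^{-\lambda^2/2}$ gives $\mathbb E(z^\top x)^{2r}\le 2^{r+1}r!\le(2r)^r$. In particular, $\mathbb E(z^\top x)^4\le16$.

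### A.2 One Round of FedDAR

Write $B=B^t$. Let $N_m$ be the number of samples from domain $m$ in the first batch, pooled over clients, and let $X_m$ be the average of $xx^\top$ over them. Define $N_m'$ and $X_m'$ in the same way for the second batch.

Algorithm 2 of [1] fits least-squares heads $w_m$ on the first batch and takes a gradient step on the second. In terms of the residuals $q_m=Bw_m-B^*w_m^*$, the two steps read
$$B^\top X_mq_m=0,\qquad \tilde B=B-\frac\eta M\sum_{m=1}^M X_m'q_mw_m^\top. \tag{5}$$
The next iterate $B^{t+1}$ is the orthonormal factor in a QR decomposition of $\tilde B$. Empty domains and rank deficiency may be handled in any way, since they occur only on the failure event below.

### A.3 Convergence Analysis

**Theorem 2 (Convergence of FedDAR).** *There is an absolute constant $C$ such that the following holds under Assumptions 1–3. Let $B^0$ have orthonormal columns and $E_0>0$, and let $0<\eta\le1/(4\sigma_+^2)$. If*
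$$L\ge\frac{C\kappa^2}{E_0}\max\left\{\frac\eta\rho\cdot\frac{dk^2}{n},\ \frac{k(k+\log M)}{p_{\min}}\right\}, \tag{6}$$
*then (3) holds for every $T$.*

If $B^0$ is computed from separate samples, the theorem applies conditionally on $B^0$.

**Corollary 3 (The original sample size).** *Suppose (2) holds with hidden factor $C(1+\log M)$. Then (3) holds for all $0<\eta\le\min\{1/(4\sigma_+^2),\,\rho\kappa^2/E_0\}$. If $\rho\ge cE_0/\kappa^2$ for some $c\in(0,1]$ and $C$ is replaced by $C/c$, then (3) holds for all $0<\eta\le1/(4\sigma_+^2)$.*

*Proof.* We have $\kappa^2/E_0\ge1$ and $k(k+\log M)\le k^2(1+\log M)$. In the first case $\eta/\rho\le\kappa^2/E_0$. In the second, $\eta\le1$ by (4), so $\eta/\rho\le\kappa^2/(cE_0)$. In both cases (6) follows. ∎

### A.4 Proof of Theorem 2

Fix a round, condition on the past, and suppose that $\delta:=\delta_t\le\delta_0$. Let $\Pi$ be the orthogonal projection onto $V=\operatorname{col}(B)+\operatorname{col}(B^*)$, and note that $q_m\in V$. Set
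$$P=I-B^*B^{*\top},\qquad \varepsilon=\frac\mu{20},\qquad \gamma=\frac{\varepsilon}{2\sqrt k}\le\frac1{40}.$$
Call the first batch *regular* if, for every $m$,
$$Lp_m/2\le N_m\le 2Lp_m\qquad\text{and}\qquad\|\Pi(X_m-I)\Pi\|\le\gamma.$$
Define regularity of the second batch in the same way.

Take $u=84+\log M$. For $C$ large, (4) and the second term in (6) give $Lp_m\ge\max\{8u,\,2C_0(2k+u)/\gamma^2\}$. Apply (F1), and then (F2) conditionally on the domains. A union bound gives
$$\mathbb P(\text{some batch is not regular})\le 2M\cdot4e^{-u}\le e^{-81}. \tag{7}$$

#### A.4.1 Analysis of the head update

**Lemma 4.** *If the first batch is regular, then for every $m$,*
$$\|q_m\|\le2\sqrt k\,\delta,\qquad \|B^\top q_m\|\le\varepsilon,\qquad\|w_m\|\le2\sqrt k.$$

*Proof.* By (5), $B^\top q_m=B^\top\Pi(I-X_m)\Pi q_m$, so $\|B^\top q_m\|\le\gamma\|q_m\|$. The remaining component $(I-BB^\top)q_m=-(I-BB^\top)B^*w_m^*$ has norm at most $\sqrt k\,\delta$. Thus $\|q_m\|\le\gamma\|q_m\|+\sqrt k\,\delta$, which gives the first two bounds. The third follows from
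$$w_m=B^\top B^*w_m^*+B^\top q_m. \tag{8}$$
∎

#### A.4.2 Bounding the noise outside the span

The part of the gradient in $V^\perp$ is
$$Z=\frac1M\sum_m(I-\Pi)X_m'q_mw_m^\top.$$

**Lemma 5.** *Condition on a regular first batch, and on domains for the second batch with $N_m'\ge Lp_m/2$ for all $m$. Then*
$$\mathbb E\|Z\|_F^2\le\frac{512\,dk^2\delta^2}{\rho nL}.$$

*Proof.* An input $x$ from domain $m$ contributes $(I-\Pi)xx^\top q_mw_m^\top/(MN_m')$ to $Z$. These terms are independent, and they are centered because $(I-\Pi)q_m=0$. Cauchy–Schwarz and (F3), applied to each coordinate of $x$, give $\mathbb E\big[\|x\|^2(x^\top q_m)^2\big]\le16d\|q_m\|^2$. Adding the variances and using Lemma 4,
$$\mathbb E\|Z\|_F^2\le\frac{16d}{M^2}\sum_m\frac{\|q_m\|^2\|w_m\|^2}{N_m'}\le\frac{512\,dk^2\delta^2}{M^2L}\sum_m\frac1{p_m}.$$
The definition of $\rho$ gives the claim. ∎

#### A.4.3 Analysis of the encoder update

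**Lemma 6.** *If both batches are regular, then $\tilde B$ has rank $k$ and*
$$\delta_{t+1}^2\le\left(1-\tfrac34\eta\mu^2\right)\delta^2+2\eta^2\|Z\|_F^2.$$

*Proof.* Let $S=\frac1M\sum_mw_mw_m^\top$. Fix a unit vector $v\in\mathbb R^k$ and put
$$a_m=w_m^\top v,\qquad s=\Big(\frac1M\sum_ma_m^2\Big)^{1/2}=\sqrt{v^\top Sv},\qquad h=\eta s^2.$$
By (8) and Lemma 4, $s$ differs by at most $\varepsilon$ from $\|W^*B^{*\top}Bv\|/\sqrt M$. By (1) and $\delta\le\delta_0$, the latter lies in $[\mu,\sigma_+]$. So
$$19\varepsilon=0.95\mu\le s\le1.05\sigma_+.$$
The lower bound gives $\eta s\varepsilon\le h/19$. The upper bound holds for every unit $v$, so $\eta S\preceq I/2$. Hence $h\le1/2$ and
$$\|(I-\eta S)v\|^2\le1-2h+\tfrac12h\le\left(1-\tfrac34h\right)^2.$$

Now split (5) along $V$ and $V^\perp$. This gives $\tilde Bv=b-\eta Zv$, where
$$b=Bv-\frac\eta M\sum_ma_mq_m-\eta\xi\in V,\qquad \xi=\frac1M\sum_ma_m\Pi(X_m'-I)\Pi q_m .$$
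Since $\frac1M\sum_m|a_m|\le s$, regularity and Lemma 4 give $\|\xi\|\le s\gamma\cdot2\sqrt k\,\delta=s\varepsilon\delta$. Using $Pq_m=PBw_m$ in the first line below and $\|B^\top q_m\|\le\varepsilon$ in the second, we get
$$\|Pb\|=\|PB(I-\eta S)v-\eta P\xi\|\le\left(1-\tfrac34h+\tfrac1{19}h\right)\delta,$$
$$\|b\|\ge\|B^\top b\|\ge1-2\eta s\varepsilon\ge1-\tfrac2{19}h.$$
Because $\frac34-\frac1{19}\ge\frac12+\frac2{19}$, these imply $\|Pb\|\le(1-h/2)\,\delta\|b\|$. They also give $\|\tilde Bv\|^2\ge\|b\|^2\ge1/2$, so $\tilde B$ has rank $k$.

The projection $P$ maps $V$ into itself and fixes $V^\perp$ pointwise. By Pythagoras' theorem,
$$\frac{\|P\tilde Bv\|^2}{\|\tilde Bv\|^2}=\frac{\|Pb\|^2+\eta^2\|Zv\|^2}{\|b\|^2+\eta^2\|Zv\|^2}\le(1-h/2)^2\delta^2+2\eta^2\|Z\|_F^2. \tag{9}$$
Finally, $(1-h/2)^2\le1-\frac78h\le1-\frac34\eta\mu^2$, since $h\le1/2$ and $s\ge0.95\mu$. The maximum of the left side of (9) over $v$ is $\delta_{t+1}^2$, because $\tilde B$ and $B^{t+1}$ have the same column space. ∎

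#### A.4.4 Combining the bounds

If $\delta=0$ and the first batch is regular, then $Z=0$ by Lemma 4. If $\delta>0$, apply Markov's inequality under the conditioning of Lemma 5. With (4) and the first term in (6), it gives
$$\mathbb P\left(2\eta^2\|Z\|_F^2>\tfrac14\eta\mu^2\delta^2\right)\le\frac{4096\,\eta dk^2}{\mu^2\rho nL}\le\frac{2^{14}}C\le e^{-81}$$
for $C$ large. Together with (7) and Lemma 6, this shows that
$$\delta_{t+1}^2\le(1-\eta\mu^2/2)\,\delta_t^2$$
except with conditional probability at most $2e^{-81}\le e^{-80}$. When this inequality holds, $\delta_{t+1}\le\delta_0$, so the argument applies to the next round. A union bound over the first round that fails proves (3), since $\mu^2=E_0\sigma_-^2$. ∎

## B Additional Results

Neither result in this appendix is used in the proof of Theorem 2.

### B.1 The step size must depend on the balance

**Proposition 7.** *There is an absolute constant $C_1$ such that the following holds. Let $k=1$, let $w_m^*=1$ for all $m$, and let the inputs be standard Gaussian. Suppose that $0<\delta_0\le1/2$, $0<\eta\le1/4$, and*
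$$Lp_{\min}\ge C_1(1+\log M),\qquad \eta\ge C_1\,\rho nL/d.$$
*Then $\mathbb P(\delta_1>\delta_0)\ge1/2$.*

In this family $\sigma_+=\sigma_-=1$, and the first term of (6) permits every $\eta\le E_0\,\rho nL/(Cd)$. The two thresholds for $\eta$ therefore agree up to a constant.

*Proof.* Use the notation of Section A.4 with $t=0$ and $v=1$. Since $\mu^2\ge3/4$, the bound (7) holds for $C_1$ large. Condition on the first batch, and on the domains and projections $\Pi x$ of the second. These determine whether the batches are regular. Suppose that both are.

By Lemma 4 and (8), we have $\delta\le\|q_m\|\le2\delta$, $w_m^2\ge1/2$ and $|w_m|\le1.05$. The lower bound on $\|q_m\|$ comes from $\|(I-BB^\top)q_m\|=\delta$. Consequently
$$\|b-B\|\le1.05\,\eta(1+\gamma)\cdot2\delta\le3\eta\delta,$$
and so
$$\|Pb\|^2-\delta^2\|b\|^2\ge\delta^2\big[(1-3\eta)^2-(1+3\eta)^2\big]=-12\eta\delta^2.$$

Under the conditioning, the vectors $(I-\Pi)x$ of the second batch are independent standard Gaussians on $V^\perp$, which has dimension $d-2$. Thus $Z\sim\mathcal N(0,\tau^2(I-\Pi))$, where
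$$\tau^2=\frac1{M^2}\sum_m\frac{w_m^2\;q_m^\top X_m'q_m}{N_m'}\ge\frac1{M^2}\sum_m\frac{\delta^2/4}{2Lp_m}=\frac{\delta^2}{8\rho nL}.$$
Since $\rho nL\ge Lp_{\min}\ge1$, the hypothesis forces $d\ge C_1$. For $d\ge40$, Chebyshev's inequality gives $\mathbb P(\chi^2_{d-2}\ge d/2)\ge3/4$. So with conditional probability at least $3/4$,
$$\eta^2\|Z\|^2\ge\eta^2\tau^2d/2\ge C_1\eta\delta^2/16.$$
On this event, the decomposition in (9) gives
$$\|P\tilde B\|^2-\delta^2\|\tilde B\|^2=\|Pb\|^2-\delta^2\|b\|^2+(1-\delta^2)\eta^2\|Z\|^2\ge\left(\tfrac{3}{64}C_1-12\right)\eta\delta^2.$$
The right side is positive for $C_1>256$. Hence $\delta_1>\delta_0$ with probability at least $\frac34(1-e^{-81})$. ∎

**A counterexample to Theorem A.4 of [1].** In the family of Proposition 7, fix $n$ and take
$$M=2,\qquad \pi_{i,2}=d^{-3/2},\qquad L=d^2,\qquad\eta=\tfrac14=\frac1{4\sigma_+^2}.$$
The expression inside $\tilde\Omega$ in (2) is $O(d^{3/2})$. So (2) holds for large $d$, whatever constants and logarithmic factors it hides. On the other hand, $Lp_{\min}=n\sqrt d$ and $\rho nL\le4n\sqrt d$. Proposition 7 therefore applies for large $d$, and (3) fails at $T=1$.

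The spectral initialization of [1] does not avoid this example. It takes $B^0$ to be the top eigenvector of the empirical mean $\hat A$ of $y^2xx^\top$. As the number of initial samples grows, $\hat A$ converges to $I+2B^*B^{*\top}$, so $\delta_0\le1/2$ with probability tending to one. Also $\delta_0>0$ almost surely, because, given the labels, $P\hat AB^*$ is a nondegenerate Gaussian vector in the range of $P$.

### B.2 The size of the constant

Markov's inequality in Section A.4.4 puts a factor $e^{81}$ into $C$. A higher moment removes it. For independent centered real random variables $\zeta_j$ and $r\ge2$, we have [12, Theorem 2.1]
$$\Big\|\sum_j\zeta_j\Big\|_{L^r}^2\le(r-1)\sum_j\|\zeta_j\|_{L^r}^2.$$
Take $r$ to be an integer and condition as in Lemma 5. By Cauchy–Schwarz and (F3), the contribution of one sample from domain $m$ to an entry in column $l$ of $Z$ has $L^r$ norm at most $2r\|q_m\|\,|(w_m)_l|/(MN_m')$. Apply the inequality above to each entry, and add the squared entries by the triangle inequality in $L^{r/2}$. This gives
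$$\big(\mathbb E\|Z\|_F^r\big)^{2/r}\le\frac{4r^3d}{M^2}\sum_m\frac{\|q_m\|^2\|w_m\|^2}{N_m'}\le\frac{128\,r^3dk^2\delta^2}{\rho nL}.$$
By Markov's inequality, $\|Z\|_F^2$ exceeds $e^2$ times the right side with probability at most $e^{-r}$. A failure probability of $e^{-r}$ in this step therefore costs only a factor $O(r^3)$ in the first term of (6).
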